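# Meta-Weight-Net as Feedback: An Example Where No Weighting Schedule Can Be Reused

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-Weight-Net (MW-Net) trains a classifier together with an explicit mapping from training loss to sample weight. One attraction of an explicit mapping is that it can be used again. We show that reuse can be impossible even on the same data distribution. We construct a two-class problem with clean labels, biased only by class imbalance, for a unit-norm linear classifier with a fixed offset and $d$ degrees of freedom. All gradients are population gradients, and the classifier starts at random in a hemisphere. With $O(d)$ hidden nodes, a nearly zero initial output layer and suitable step sizes, MW-Net converges with high probability to a classifier whose balanced error is at most a prescribed $q$. This classifier is the global *maximizer* of the objective that the learned mapping descends. In contrast, take any sequence of loss-to-weight mappings and step sizes with values in $[0,1]$, chosen independently of the start. At any given time, it attains balanced error below $1/2$ with probability at most $2e^{-(d+1)/8}$. This covers replaying the whole history of a successful MW-Net run, and implies that loss-based weighting needs $\Omega(d)$ bits of feedback in each run on this problem. An imbalance factor of order $d^{3/2}/q$ suffices.

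## 1 Introduction

Classifiers trained on imbalanced or mislabeled data often do poorly on unbiased test data. A common remedy is to weight each sample by a function of its current loss. Focal loss [1] uses an increasing function, and self-paced learning [2] uses a decreasing one.

Shu et al. [3] proposed to learn this function. Their Meta-Weight-Net is a network with one hidden layer, updated in alternation with the classifier under the guidance of unbiased meta-data. Their convergence theorems concern critical points of the meta loss and the weighted training loss. They also argue that an explicit function, unlike the per-sample weights of L2RW [4], can be carried over to related tasks. Later work reports such transfer experimentally [5].

Two improvements of these results suggest themselves. On the one hand, the limiting classifier might be shown to be a local minimizer under the learned weights. On the other hand, one might prove a guarantee for reuse, at least in the easiest case, where the data are unchanged and only the initialization is redrawn.

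This paper gives one example that rules out both. In it, the classifier behaves like an inverted pendulum. The weighting function supplies a horizontal force, every nonzero weighting function also pulls downward, and the good classifier is at the top. MW-Net balances the pendulum because its meta-gradient reacts to the current position. Weights chosen in advance cannot do so.

Our contributions are the following.

1) We prove that MW-Net, with both layers trained and step sizes in a stated window, converges linearly on the example from any start in the hemisphere that is bounded away from its boundary. The limit has small balanced error and is the global maximizer of the objective defined by the learned function. Retraining with that function converges to the opposite point of the sphere (Theorem 1).

2) We show that no other function would do better. For every nonzero weighting function, every critical point with balanced error below $1/2$ is a strict local maximum (Theorem 2(a)).

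3) We prove an exact lower bound for all time-varying weighting functions chosen independently of the start. None increases the probability of lying in any spherical cap of the hemisphere centered at the good classifier. By this measure, the best reusable schedule is not to train at all. Each run therefore needs $\Omega(d)$ bits of its own feedback (Theorem 2(b)–(d)).

All results are for population gradients and the update rules of Section 2.1. Section 2 presents the example and the theorems, Section 3 discusses related work, and Section 4 concludes. Proofs are in the appendix.

## 2 The Proposed Example

### 2.1 The Learning Objective

Let $S$ be the unit sphere of $\mathbb R^{d+1}$, with coordinates numbered $0,\dots,d$, and let $w^*=(1,0,\dots,0)$. We call $h=h(w)=\langle w,w^*\rangle$ the *height* of $w\in S$, and call vectors orthogonal to $w^*$ *horizontal*. Let $S_+=\{w\in S:h>0\}$ and $\Pi_w=I-ww^\top$.

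Labels are $y=\pm1$. The classifier is the sign of
$$
f(x,w)=4b+\langle w,x\rangle/\|w\|,
$$
where $b\in(0,1]$ is fixed. A sample with margin $m=yf(x,w)$ has cross-entropy loss $\ell(m)=\log(1+e^{-m})$. We write $\sigma$ for the sigmoid.

In the training distribution, class $+1$ has probability $\pi_+=\rho/(1+\rho)$, where $\rho$ is the imbalance factor. The meta distribution has the same class-conditional laws and equal class probabilities. Let $\mathcal L(w)$ be the expected loss and $\mathrm{err}(w)$ the classification error under the meta distribution.

**Training with a weighting function.** A weighting function is any measurable $V:(0,\infty)\to[0,1]$. As in Algorithm 1 of [3], weights are held constant when the classifier's gradient is computed. The descent direction is thus
$$
F(w,V)=-\mathbb E^{train}\big[V(\ell)\nabla_w\ell\big]=-\nabla R_V(w),\qquad
R_V(w)=\mathbb E^{train}\int_0^{\ell(yf(x,w))}V(s)\,ds. \tag{1}
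$$
The objective $R_V$ is familiar from self-paced learning [6]. One training step is
$$
T_{\alpha,V}(w)=\frac{w+\alpha F(w,V)}{\|w+\alpha F(w,V)\|}. \tag{2}
$$
A *schedule* is a finite or infinite sequence $(\alpha_t,V_t)$ with $\alpha_t\in[0,1]$. It produces the iterates $w^{(t+1)}=T_{\alpha_t,V_t}(w^{(t)})$.

**The MW-Net algorithm.** The weight net is
$$
V_\Theta(\ell)=\sigma\Big(v_0+\sum_{k=1}^H v_k\,(a_k\ell+a_k')_+\Big),\qquad \Theta=(v,\eta),
$$
with output layer $v$ and hidden layer $\eta=(a_k,a'_k)_{k\le H}$. Write $F(w,\Theta)$ for $F(w,V_\Theta)$. The algorithm is
$$
\begin{aligned}
\hat w^{(t)}(\Theta)&=w^{(t)}+\alpha F(w^{(t)},\Theta),\\
\Theta^{(t+1)}&=\Theta^{(t)}-\beta\,\nabla_\Theta\mathcal L\big(\hat w^{(t)}(\Theta)\big)\big|_{\Theta^{(t)}},\\
w^{(t+1)}&=T_{\alpha,V_{\Theta^{(t+1)}}}(w^{(t)}).
\end{aligned} \tag{3}
$$
This is Algorithm 1 of [3] with population gradients and with $w$ rescaled to unit length after each step.

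### 2.2 The Class-Imbalanced Data

Fix $d\ge1$ and $q\in(0,1/2)$. Let $\phi_s$ be the density of $N(0,s^2I_{d+1})$, and let $Z\sim\phi_1$. Let $\zeta$ have density proportional to $(1-\|x\|^2)_+^2$ on $\mathbb R^{d+1}$. Its projection on any unit vector has density $\nu(s)\propto(1-s^2)_+^{2+d/2}$. Define
$$
k(s)=\mathbb E\Big[\mathbf 1\{Z_0>s\}\frac{Z_0}{\|Z\|}\Big],\qquad
D=\frac{6\|\nu\|_\infty+36\|\nu'\|_\infty}{k(1)}.
$$
Appendix A shows that $D=O(d^{3/2})$. Throughout the paper we assume
$$
\rho\ge 500D/q .
$$

**Minority class.** Class $-1$ is a small ball: $x=b(\zeta-6w^*)$.

**Majority class.** Class $+1$ is a mixture of three parts.

- The *core* has probability $1-2q$. It is the same ball at the origin: $x=b\zeta$.
- The *halo* has probability $q$ and leans toward the minority. Here $x=15b\,x'$, where $x'$ has density $\phi_1(x')\big(1-\frac{2D}{q\rho}\frac{x'_0}{\|x'\|}\big)$.
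- The *background* has probability $q$ and density
$$
\phi_1-\kappa\sum_{j=1}^d\partial_j\Big(\frac{\phi_{s_j}}{M_j}-\frac{\phi_{s_0}}{M_0}\Big),\qquad M_j=\mathbb E\,\sigma(-4b-s_jZ_0). \tag{4}
$$

In (4), $s_j=(j+1)/(d+2)$ for $0\le j\le d$. Since $s_j<1$, every ratio $|\partial_i\phi_{s_j}|/\phi_1$ is bounded. Also, $M_j$ is bounded below for $b\in[0,1]$. We can therefore fix $\kappa\in(0,1/(6\sqrt d)]$, depending only on $d$, so that (4) is nonnegative. It integrates to one.

### 2.3 Analysis on the Effect of Weighting

Define probability measures $\mu_0,\dots,\mu_d$ on loss values by
$$
\mu_j(V)=M_j^{-1}\,\mathbb E\big[V(\ell(4b+s_jZ_0))\,\sigma(-4b-s_jZ_0)\big].
$$

**Lemma 1.** *For every weighting function $V$ and every $w\in S$,*
$$
R_V(w)=-\langle g(V),w\rangle+U_V(h),\qquad F(w,V)=\Pi_w\big(g(V)-c(h,V)\,w^*\big), \tag{5}
$$
*where $U_V$ is twice continuously differentiable and $c(\cdot,V)=U_V'$. Moreover:*

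*(i) $g(V)$ is horizontal, $g_j(V)=\pi_+q\kappa\,(\mu_j(V)-\mu_0(V))$, and $\|g(V)\|\le1/6$.*

*(ii) $|\partial_hc|\le c\le30Db/\rho\le1/6$. Unless $V=0$ almost everywhere, $\min_hc(h,V)>0$.*

*(iii) $\mathcal L(w)=\Lambda(h)$, where $\Lambda$ is smooth and convex, $-3b\le\Lambda'\le-b/10$, and $\Lambda'',\Lambda'''=O(b)$.*

*(iv) $\mathrm{err}(w)\le q$ if $h\ge5/6$, and $\mathrm{err}(w)\ge1/2$ if $h\le1/2$.*

The background turns the shape of $V$ into a horizontal force $g(V)$. The minority pulls upward, but at every loss value the halo pulls downward more strongly. The net vertical force therefore points down.

The task is easy for weights that see the label. Inverse class frequencies turn the training objective into $\mathcal L$, which is strictly decreasing in the height.

### 2.4 Convergence of the MW-Net Algorithm

Call a hidden layer *regular* if all $a_ka'_k\ne0$, the kinks $-a'_k/a_k$ are distinct, and at least $2d+3$ nodes have $a_k>0>a'_k$. Suppose $H\ge16d+24$ and the entries are drawn independently from a symmetric density. Then Hoeffding's inequality shows that the layer is regular with probability at least $1-e^{-H/32}$.

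**Theorem 1.** *Fix $d$, $q$, a regular initial hidden layer $\eta^{(0)}$, and $h_0\in(0,1)$. There is $\delta_0>0$, depending only on these, with the following property. Suppose*
$$
0<\alpha\le\delta_0,\qquad \frac1{\delta_0\rho\alpha}\le\beta\le\frac{\delta_0\alpha^2}{b},\qquad h(w^{(0)})\ge h_0,\qquad\|v^{(0)}\|\le\delta_0\sqrt{b\beta}. \tag{6}
$$
*Then the iterates of (3) satisfy:*

*(a) $\|w^{(t)}-w^*\|^2\le60\,(1-\delta_0\alpha^2b\beta)^t$. In particular, $\mathrm{err}(w^{(t)})\le q$ for all large $t$.*

*(b) $\Theta^{(t)}$ converges. If $V^\infty$ is the limiting weighting function, then $w^*$ is the unique global maximizer of $R_{V^\infty}$ on $S$.*

*(c) Training with $V^\infty$ and any constant step size in $(0,1]$, from any start other than $w^*$, converges to $-w^*$. That classifier misclassifies the whole minority class.*

The window for $\beta$ is nonempty when $b/\rho\le\delta_0^2\alpha^3$. One may take $\rho=500D/q$ and $b$ small, or $b=1$ and $\rho$ large. A uniform start on $S_+$ has height at least $h_0$ with probability tending to one as $h_0\to0$.

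In the proof, $g(V_\Theta)$ plays the part of a velocity. The iteration resembles Nesterov's method [7] on the meta loss, with damping supplied by the look-ahead point $\hat w$. At convergence the velocity is zero, and only the downward force remains.

### 2.5 Lower Bound for Reused Weights

**Theorem 2.** *Let $b\in(0,1]$, and let $w^{(0)}$ be uniform on $S_+$. The functions and schedules below may depend on the data distribution and on $w^*$, but not on $w^{(0)}$.*

*(a) If $V$ is not zero almost everywhere, every critical point of $R_V$ on $S$ with $\mathrm{err}<1/2$ is a strict local maximum.*

*(b) For every schedule, every $t$ and every $s\in(0,1)$,*
$$
\Pr\big[h(w^{(t)})>s\big]\le\Pr\big[h(w^{(0)})>s\big]. \tag{7}
$$
*Consequently, $\Pr[\mathrm{err}(w^{(t)})<1/2]\le2e^{-(d+1)/8}$.*

*(c) Fix $N$ finite schedules. The probability that at least one of them ends with $\mathrm{err}<1/2$ is at most $2Ne^{-(d+1)/8}$.*

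*(d) If a schedule uses the same function $V$ at all steps, then $\Pr[\mathrm{err}(w^{(t)})<1/2\text{ for some }t]\le2e^{-d/10}$.*

Equality holds in (7) for $V_t\equiv0$. Part (b) applies in particular to the whole sequence of functions recorded in an independent, successful MW-Net run.

Part (c) covers early stopping among $N$ checkpoints. It also covers any method whose weights, step sizes and stopping time are determined by at most $\log_2N$ bits of information about the current run. To beat chance with probability $1/2$, such a method needs $\log N\ge(d+1)/8-\log4$.

## 3 Related Work

**Sample Weighting Methods.** For overparameterized models, weighting often fails to change the limit of training. Byrd and Lipton [8] observed this for importance weights, and Zhai et al. [9] proved it for a broad class of dynamic weights. In our example weighting does succeed, and the lower bound concerns whether the successful weights can be used again.

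**Meta Learning Methods.** The dynamics of meta-reweighting under label noise are analyzed in [10]. Das et al. [11] give a quadratic example in which greedy one-step updates select the wrong data weights. Du et al. [12] study which loss should be used to learn a transferable network for data selection. Theorem 2 does not depend on how the weights were learned, although it is restricted to weights that depend on the loss alone.

**Online Hyperparameter Optimization.** MacKay et al. [13] found that hyperparameter schedules learned online can outperform fixed values. The closest work to ours is that of Vicol et al. [14]. They show that warm-started bilevel optimization can store information about the outer objective in the inner parameters, so that retraining from the final outer parameters need not reproduce the model. This leaves open that other fixed parameters, or the recorded trajectory, would work. Our example excludes every fixed function and every schedule. We know of no earlier separation of this kind for sample weighting.

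**Games and Control.** Coupled gradient dynamics can be attracted to points that are not locally optimal for a player [15, 16]. Theorem 1(b) is an instance of this phenomenon for MW-Net.

The proof of Theorem 2 is guided by a known fact about coupled oscillators: gradient flows of linear functions on a sphere act by Möbius transformations [17]. The horizontal ones preserve the hyperbolic volume of a hemisphere. We prove the volume inequality needed for discrete steps with a downward force. Measuring the advantage of feedback in bits follows Touchette and Lloyd [18].

## 4 Conclusion

We have constructed a class-imbalanced problem on which MW-Net succeeds, while every loss-based weighting chosen in advance fails with high probability for large $d$. Without further assumptions, convergence of MW-Net to a critical point cannot be strengthened to convergence to a local minimizer of the objective it descends. Neither its final function nor its history need be reusable.

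The example is a worst case and does not contradict the transfer observed in practice. It uses a norm-constrained classifier, and we have not quantified $\delta_0$. We have not treated mini-batch noise, per-batch normalization of weights, or methods that differentiate through $V$ in the classifier step. Identifying conditions on the data under which reuse is guaranteed remains open.

# Appendix

## A Derivation of the Weighted Objective

**Proof of Lemma 1.** We first record some properties of $k$ and $\nu$. By symmetry, $k$ is even. It is positive and decreasing in $|s|$, and $\int k=\mathbb E[Z_0^2/\|Z\|]\le1$. On $\{Z_0>1\}$ we have $Z_0/\|Z\|\ge(1+\sum_{j\ge1}Z_j^2)^{-1/2}$, so Jensen's inequality gives
$$
k(1)\ge\Pr[Z_0>1]/\sqrt{d+1}.
$$
The formula for $\nu$ gives $\|\nu\|_\infty=O(\sqrt d)$ and $\|\nu'\|_\infty=O(d)$. Hence $D=O(d^{3/2})$.

Let $\psi(m)=\int_0^{\ell(m)}V$. This function is Lipschitz, and almost everywhere
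$$
-\psi'(m)=u(m):=V(\ell(m))\,\sigma(-m)\in[0,1].
$$
All margins have densities, which justifies (1). We compute $\mathbb E\,\psi(yf)$ on each part of the data. Below, "const" means independent of $w\in S$.

*Core.* The law is rotation invariant, so the contribution is constant.

*Background.* Integration by parts gives, for $0\le i\le d$ and $1\le j\le d$,
$$
-\int\psi(4b+\langle w,x\rangle)\,\partial_j\phi_{s_i}(x)\,dx=w_j\,\mathbb E\,\psi'(4b+s_iZ_0)=-w_jM_i\,\mu_i(V).
$$
The contribution is therefore $\text{const}-\kappa\sum_{j\ge1}w_j(\mu_j(V)-\mu_0(V))$.

*Halo.* Rotation invariance and Fubini's theorem give
$$
\mathbb E\Big[\psi(4b+15b\langle w,Z\rangle)\frac{Z_0}{\|Z\|}\Big]
=h\,\mathbb E\Big[\psi(4b+15bZ_0)\frac{Z_0}{\|Z\|}\Big]=-hb\,I(V),
$$
where
$$
I(V)=\int u(bm)\,k\Big(\frac{m-4}{15}\Big)dm\in[0,15].
$$
The contribution is $\text{const}+\frac{2D}{q\rho}\,bI(V)\,h$.

*Minority.* The margin is $b(6h-4-\langle w,\zeta\rangle)$. So the contribution is a function $R_-(h)$, with
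$$
R_-'=-6b\int u(bm)\,\nu(6h-4-m)\,dm,\qquad R_-''=-36b\int u(bm)\,\nu'(6h-4-m)\,dm .
$$
Both integrands vanish outside $m\in[-11,3]$, and on that interval $k((m-4)/15)\ge k(1)$. Thus $R'_-\le0$ and $|R'_-|+|R''_-|\le DbI(V)$.

Adding the parts with their probabilities gives (5) and (i), with
$$
c(h,V)=\frac{2DbI(V)+R_-'(h)}{1+\rho}. \tag{8}
$$
It follows that
$$
|\partial_hc|\le\frac{DbI(V)}{1+\rho}\le c\le\frac{2DbI(V)}{1+\rho}.
$$
Since $I(V)>0$ unless $V=0$ almost everywhere, this proves (ii).

For (iii), take $V\equiv1$, so that $\psi=\ell$ and the background contribution is constant. Then
$$
\Lambda(h)=\text{const}+\frac{DbI(1)}{\rho}h+\frac12\int\ell\big(b(6h-4-s)\big)\nu(s)\,ds .
$$
This function is convex, its second and third derivatives are $O(b)$, and $\Lambda'\ge-3b$. Minority margins are at most $3$, so
$$
\Lambda'\le b\big(15/500-3\sigma(-3)\big)\le-b/10 .
$$

For (iv), the minority margin is almost surely negative when $h\le1/2$, and almost surely positive when $h\ge5/6$. The core is always classified correctly, so the majority error is at most $2q$. ∎

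## B Convergence Proof of MW-Net

In this appendix, all constants, including those in $O(\cdot)$, depend only on $d,q,\eta^{(0)},h_0$. We identify horizontal vectors with $\mathbb R^d$ and write
$$
g(\Theta)=g(V_\Theta),\qquad G=\partial_\Theta g,\qquad P=GG^\top,\qquad\varepsilon=b/\rho .
$$

**Lemma 2.** *There are constants $r_0,p_0>0$ such that, on the ball of radius $r_0$ around $(0,\eta^{(0)})$:*

*(i) $g$ is smooth, has bounded derivatives up to order three, and is odd in $v$;*

*(ii) $P\succeq p_0I$;*

*(iii) $c$ and $\nabla_\Theta c$ are $O(\varepsilon)$.*

**Proof.** (i) Near $\eta^{(0)}$, the kinks are distinct and nonzero and depend smoothly on $\eta$. Split the integral $\mu_j(V_\Theta)$ at the positive kinks. On each piece the integrand is smooth in $\Theta$, with derivatives growing at most polynomially in $\ell$. The measure $\mu_j$ has a smooth density on $(0,\infty)$ and finite moments. So $g$ is smooth, with bounds uniform in $b\in[0,1]$. Replacing $v$ by $-v$ replaces $V_\Theta$ by $1-V_\Theta$, which changes the sign of $g$.

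(ii) At $v=0$, for $k\ge1$,
$$
\frac{\partial g_j}{\partial v_k}=\frac{\pi_+q\kappa}4\int(a_k\ell+a_k')_+\,d(\mu_j-\mu_0)(\ell).
$$
Suppose that $\lambda^\top\partial_vg=0$ at $(0,\eta^{(0)})$ for some $\lambda\ne0$, and put $\mu=\sum_j\lambda_j(\mu_j-\mu_0)$. In the margin variable $m$, the density of $\mu$ is $\sigma(-m)$ times a nontrivial linear combination of the $d+1$ functions $\exp(-(m-4b)^2/2s_j^2)$. A nontrivial combination of $d+1$ distinct real exponentials has at most $d$ real zeros. Applying this in the variable $(m-4b)^2$ shows that the density of $\mu$ has at most $2d$ zeros.

On $(0,\infty)$, the density of $\mu$ is the second derivative of $t\mapsto\int(\ell-t)_+d\mu(\ell)$. By Rolle's theorem, this last function has at most $2d+2$ positive zeros. But it vanishes at the kinks of the $2d+3$ nodes with $a_k>0>a'_k$, a contradiction.

Hence $P\succ0$ at $(0,\eta^{(0)})$ for every $b\in[0,1]$ and $\pi_+\in[1/2,1]$. Continuity and compactness give (ii).

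(iii) Differentiate (8) under the integral signs, using $\|\nabla_\Theta V_\Theta(\ell)\|=O(1+\ell)$ and the Gaussian tails of $k$. ∎

**Proof of Theorem 1.** Replace $\mathcal L,\Lambda,\beta$ by $\mathcal L/b,\Lambda/b,b\beta$. This leaves (3) unchanged, and now $-3\le\Lambda'\le-1/10$. Let $\delta\in(0,1)$ be a sufficiently small constant. No $O(\cdot)$ below depends on $\delta$. If $\delta_0\le\delta^4$, then (6) implies
$$
\alpha\le\delta,\qquad\beta\le\delta^4\alpha^2,\qquad\varepsilon\le\delta\alpha\beta,\qquad\|v^{(0)}\|\le\delta\sqrt\beta .
$$
Put $\theta=\alpha^2\beta$, and define
$$
K=\frac{g^\top P^{-1}g}{2\beta},\qquad E=\Lambda(h)-\Lambda(1)+K,\qquad s=\sqrt E,\qquad \bar E=\Lambda(h_0/2)-\Lambda(1)\le3 .
$$
We prove by induction that every iterate satisfies
$$
E\le\bar E,\qquad\|v\|\le\delta\alpha,\qquad\|\eta-\eta^{(0)}\|\le r_0/2 . \tag{9}
$$
Initially $K=O(\delta^2)$ and $\Lambda(h)-\Lambda(1)\le\bar E-h_0/20$, so (9) holds.

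Assume (9) up to the current step. A superscript $+$ denotes the next value and $\Delta$ the increment. Write $F=F(w,\Theta)$ and $\hat w=w+\alpha F$, and let $z$ be the horizontal part of $\Pi_w\nabla\mathcal L(\hat w)$.

*Step 1: sizes of the increments.* By (9), $h\ge h_0/2$ and $s=O(1)$. Also,
$$
\|\Pi_ww^*\|^2\le\|w-w^*\|^2=2(1-h)\le20E,\qquad\|g\|=O(\sqrt\beta\,s). \tag{10}
$$
Thus $\|F\|=O(\sqrt\beta s)$ and $\|\nabla\mathcal L(\hat w)\|=O(s)$. From (3), (5) and Lemma 2,
$$
\Delta\Theta=-\alpha\beta\,G^\top z+O(\alpha\beta\varepsilon s)=O(\alpha\beta s). \tag{11}
$$
For small $\delta$, both $\Theta$ and $\Theta^+$ lie in the ball of Lemma 2. Taylor expansion and $\varepsilon\le\alpha\beta$ give
$$
\Delta g=-\alpha\beta Pz+O(\theta\beta s),\qquad \|g^+\|=O(\sqrt\beta s). \tag{12}
$$
Since $g$ is odd in $v$, we have $\partial_\eta g=O(\|v\|)$. Therefore
$$
\Delta\eta=O\big(\alpha\beta s(\|v\|+\varepsilon)\big)=O(\delta\theta s). \tag{13}
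$$
The matrices $P^{-1}$ and $A:=(\partial_vg)^\top P^{-1}$ are even in $v$, so their $v$-derivatives are $O(\|v\|)$. Hence
$$
\|\Delta(P^{-1})\|+\|\Delta A\|=O\big((\|v\|+\|\Delta v\|)\|\Delta v\|+\|\Delta\eta\|\big)=O(\delta\theta s). \tag{14}
$$

*Step 2: change of the energy.* By (12) and (14),
$$
\Delta K=-\alpha\langle g,z\rangle+\tfrac\theta2\,z^\top Pz+O(\delta\theta s^2). \tag{15}
$$
Next, (11), (12) and Lemma 2(iii) give
$$
w+\alpha F(w,\Theta^+)=\hat w-\theta\,\Pi_wPz+O(\delta\theta s).
$$
Since $\mathcal L$ is invariant under rescaling of $w$,
$$
\mathcal L(w^+)=\mathcal L(\hat w)-\theta\,z^\top Pz+O(\delta\theta s^2). \tag{16}
$$
For a unit vector $\xi$ tangent to $S$ at $w$,
$$
\nabla^2\mathcal L(w)[\xi,\xi]=\Lambda''(h)\,\xi_0^2-\Lambda'(h)\,h\ge h_0/20 .
$$
The third derivatives of $\mathcal L$ are bounded near $S$. So for small $\delta$, we have $\nabla^2\mathcal L[F,F]\ge h_0\|F\|^2/40$ along the segment from $w$ to $\hat w$. Expanding at $\hat w$ gives
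$$
\begin{aligned}
\mathcal L(\hat w)-\mathcal L(w)&\le\alpha\langle\nabla\mathcal L(\hat w),F\rangle-\tfrac{h_0}{80}\alpha^2\|F\|^2\\
&=\alpha\langle g,z\rangle-\tfrac{h_0}{80}\alpha^2\|F\|^2+O(\alpha\varepsilon s^2).
\end{aligned} \tag{17}
$$
We add (15)–(17) and use $\alpha\varepsilon\le\delta\theta$. The terms $\alpha\langle g,z\rangle$ cancel, leaving
$$
\Delta E\le-\theta\Big(\frac{h_0}{80}\frac{\|F\|^2}\beta+\frac{p_0}2\|z\|^2\Big)+O(\delta\theta E). \tag{18}
$$

*Step 3: contraction.* Let $w'$ be the horizontal part of $w$. The horizontal part of $\nabla\mathcal L(w)=\Lambda'(h)\Pi_ww^*$ is $-\Lambda'(h)hw'$, and it differs from $z$ by $O(\alpha\|F\|)$. Hence $\|w'\|=O(\|z\|+\|F\|)$.

Since $g$ is horizontal, $\|\Pi_wg\|\ge h\|g\|$. As $\|\Pi_ww^*\|=\|w'\|$, (5) gives $\|g\|=O(\|F\|+\varepsilon\|w'\|)$. Finally, $\Lambda(h)-\Lambda(1)\le3\|w'\|^2$ and $\varepsilon^2\le\beta$. Together these bounds give
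$$
E=O\big(\|F\|^2/\beta+\|z\|^2\big).
$$
By (18), there is a constant $c_1>0$ such that, for small $\delta$,
$$
E^+\le(1-c_1\theta)E. \tag{19}
$$

*Step 4: closing the induction.* The first condition of (9) follows from (19). Moreover, the sum of $\theta s$ over all steps so far is at most $2\sqrt3/c_1$. By (13), $\|\eta^+-\eta^{(0)}\|=O(\delta)$, which gives the third condition.

For the second condition, (11) and (12) show that $\Delta v=A\,\Delta g+O(\theta\beta s)$. By (14),
$$
\Delta(v-Ag)=-(\Delta A)\,g^++O(\theta\beta s)=O(\sqrt\beta\,\theta s).
$$
Summing over the steps gives $\|v^+-A^+g^+\|=O(\sqrt\beta)$. Hence $\|v^+\|=O(\sqrt\beta)=O(\delta^2\alpha)$, which is at most $\delta\alpha$ for small $\delta$. This completes the induction.

*Step 5: conclusions.* Take $\delta_0=\min(\delta^4,c_1)$. Part (a) follows from (10), (19) and Lemma 1(iv), after undoing the rescaling of $\beta$.

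By (11) and (19), the increments of $\Theta$ are summable, so $\Theta^{(t)}$ converges. By (10), $g(V^\infty)=0$. Since $V^\infty>0$, Lemma 1 shows that $R_{V^\infty}$ is a strictly increasing function of the height. This proves (b).

For (c), let $\vartheta\in(0,\pi)$ be the angle between $w$ and $w^*$. A step of size $\alpha'\le1$ with $V^\infty$ increases this angle by $\arctan(\alpha'c\sin\vartheta)$, which lies in $(0,\pi-\vartheta)$. Since $c$ is bounded below by a positive number, the angle increases to $\pi$. The point $-w^*$ is fixed, and all its minority margins are negative. ∎

## C Proof of the Lower Bound

Let $\mathrm{vol}$ be the surface measure on $S$. Let $\omega=h^{-d}\,\mathrm{vol}$, the hyperbolic volume on $S_+$.

**Lemma 3.** *For every weighting function $V$ and $\alpha\in[0,1]$, the map $T=T_{\alpha,V}$ is a diffeomorphism of $S$. Every measurable $Q\subseteq S_+$ satisfies $T^{-1}(Q)\subseteq S_+$ and $\omega(T^{-1}(Q))\le\omega(Q)$.*

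**Proof.** Put
$$
a=\alpha(g-cw^*),\qquad\tau=\langle a,w\rangle,\qquad p=\Pi_wa,\qquad Y=w+p=(1-\tau)w+a .
$$
Then $T(w)=Y/\|Y\|$ and $\|Y\|^2=1+\|p\|^2$. Lemma 1 gives $|\tau|\le1/3$. The new height is
$$
h^+=\frac{(1-\tau)h-\alpha c}{\|Y\|}. \tag{20}
$$
So $h\le0$ implies $h^+\le0$, which proves $T^{-1}(S_+)\subseteq S_+$.

Let $n=\Pi_ww^*$. The derivative of $Y$ along a tangent vector $\xi$ is $B\xi-\langle p,\xi\rangle w$, where
$$
B=(1-\tau)I-\alpha(\partial_hc)\,nn^\top
$$
acts on the tangent space. By Lemma 1(ii),
$$
0\prec(1-\tau-\alpha c)I\preceq B\preceq2I .
$$
The Jacobian of $T$ is therefore
$$
J=\frac1{\|Y\|^{d+1}}\det\begin{pmatrix}1&-p^\top\\ p&B\end{pmatrix}
=\frac{(1+p^\top B^{-1}p)\det B}{\|Y\|^{d+1}}
\ge\Big(\frac{1-\tau-\alpha c}{\|Y\|}\Big)^d>0. \tag{21}
$$
Here we used $1+p^\top B^{-1}p\ge1+\|p\|^2/2\ge\|Y\|$.

Shrinking $\alpha$ to zero is a homotopy from $T$ to the identity, so $T$ has degree one. Since $J>0$ everywhere, every point has exactly one preimage. Thus $T$ is a diffeomorphism.

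Suppose $h^+>0$. Then $0<h\le1$, and (20) gives $h^+/h\le(1-\tau-\alpha c)/\|Y\|$. By (21), $J\ge(h^+/h)^d$. A change of variables now yields
$$
\omega(Q)=\int_{T^{-1}(Q)}J\,(h^+)^{-d}\,d\mathrm{vol}\ge\omega(T^{-1}(Q)). \qquad ∎
$$

**Proof of Theorem 2.** We use the following bound on spherical caps [19, Lemma 2.2]. For $0\le s<1$, a uniform unit vector in $\mathbb R^n$ has first coordinate above $s$ with probability at most $e^{-ns^2/2}$.

(a) By Lemma 1(iv), such a critical point has $h>1/2$. By (5), $g-cw^*=\tau w$ for some $\tau$, and comparing heights gives $\tau=-c/h$. The second derivative of $R_V$ along the geodesic with unit tangent $\xi$ is
$$
\langle g,w\rangle-ch+(\partial_hc)\,\xi_0^2=\tau+(\partial_hc)\,\xi_0^2\le-\frac ch+c(1-h^2)<0 .
$$

(b) Let $Q=\{h>s\}$, and let $Q'$ be the set of starts for which $w^{(t)}\in Q$. Applying Lemma 3 at each step gives $Q'\subseteq S_+$ and $\omega(Q')\le\omega(Q)<\infty$. Hence $\omega(Q'\setminus Q)\le\omega(Q\setminus Q')$. The height is at most $s$ on $Q'\setminus Q$ and exceeds $s$ on $Q\setminus Q'$, so
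$$
\mathrm{vol}(Q'\setminus Q)\le s^d\omega(Q'\setminus Q)\le s^d\omega(Q\setminus Q')\le\mathrm{vol}(Q\setminus Q').
$$
This proves (7). The error bound follows from Lemma 1(iv) and the cap bound with $s=1/2$. The factor $2$ accounts for conditioning on $S_+$.

(c) Apply (b) to each schedule and take a union bound.

(d) The bound is trivial for $d=1$, so let $d\ge2$. Choose a horizontal unit vector $\bar g$ such that $g(V)$ is a multiple of $\bar g$. Let $w_\perp$ be the component of $w$ orthogonal to both $\bar g$ and $w^*$. Almost surely $w_\perp^{(0)}\ne0$.

In the notation of Lemma 3, one step multiplies $w_\perp$ by $(1-\tau)/\|Y\|>0$. By (20), the ratio $h/\|w_\perp\|$ never increases. If $h(w^{(t)})>1/2$ for some $t$, it follows that $h(w^{(0)})>\|w_\perp^{(0)}\|/2$.

This last event says that the normalized projection of $w^{(0)}$ onto $\bar g^\perp$ has height above $1/\sqrt5$. That projection is uniform on a hemisphere in $\mathbb R^d$. By the cap bound, the event has probability at most $2e^{-d/10}$. Lemma 1(iv) completes the proof. ∎
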